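# Lifting Quantum State Tomography to Worst-Case Process Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afham, Sen and Tomamichel showed that any quantum state tomography (QST) algorithm with infidelity $\varepsilon/4$ yields a quantum process tomography (QPT) algorithm with Choi infidelity $\varepsilon$. This is an average-case guarantee, and classical post-processing cannot make it a worst-case one without losing a power of the input dimension. We remove this loss, up to logarithms, using only operations on individual copies. Let $d$ be the Choi dimension. Any QST algorithm that learns $d$-dimensional states to a fixed *constant* accuracy from $n$ copies lifts to a QPT algorithm that reaches infidelity $\varepsilon$ on *every* input from $\tilde O(n/\varepsilon)$ Choi states. For channels of Choi rank at most $k$, a QST algorithm in dimension $k$ suffices: it gives diamond distance $\sqrt\varepsilon$ and Choi infidelity $\varepsilon$ from $\tilde O(nd/(k\varepsilon))$ channel uses. In particular, single-copy QPT in worst-case infidelity has complexity $\tilde\Theta(d^3/\varepsilon)$. We also show that the optimal constant for purely classical lifting is $2$ rather than $4$, and attain it in closed form.

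## 1 Introduction

In QPT one queries an unknown channel $\Phi$ from $\mathsf A$ to $\mathsf B$ and outputs a classical description of it. A standard approach runs QST on the Choi state $\mathfrak C(\Phi)$, of dimension $d=d_{\mathsf A}d_{\mathsf B}$, and then restores the trace-preserving (TP) constraint.

**The lifting theorem.** Afham, Sen and Tomamichel [AST26, Theorem 1] justified this approach for arbitrary QST algorithms. Normalizing the input marginal of the estimate is the projection onto Choi states in fidelity [AT26], so it increases the infidelity by a factor of at most $4$. The Choi fidelity, however, averages over inputs. As the authors point out, their conversion to the diamond norm costs a factor $d_{\mathsf A}$.

**An obstruction and its resolution.** Some such loss is unavoidable for classical post-processing. Compare the identity channel with conjugation by $\mathrm{diag}(1,\dots,1,e^{i\varphi})$. Their Choi infidelity is at most $\varphi^2/(2d_{\mathsf A})$, while their diamond distance is $2\sin(\varphi/2)$. For $\varphi=\min\{1,\sqrt{2d_{\mathsf A}\varepsilon}\}$, a QST algorithm of accuracy $\varepsilon$ may give the same answer on both.

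The difficulty is that a black box may place all of its error in one direction, and may do so on every run. We prevent this by mixing each copy with a known random state. One round of mixing spreads the expected error over all directions. Further rounds make the distribution of the error converge geometrically to a unitarily invariant one. The result is a nearly unbiased estimator with bounded spectral-norm error, whose outputs can be averaged. Theorem 1 follows by applying it to suitably filtered channel outputs.

| Lift | QST algorithm | Added operations | Guarantee | Channel uses |
|---|---|---|---|---|
| [AST26] | any, accuracy $\varepsilon/4$ | classical | Choi infidelity $\varepsilon$ | $N(\varepsilon/4)$ |
| Theorem 6 | any, accuracy $\varepsilon/2$ | classical | Choi infidelity $\varepsilon$ | $N(\varepsilon/2)$ |
| Theorem 1(1) | any in dimension $d$, constant accuracy | single-copy | worst-case infidelity $\varepsilon$ | $\tilde O(n/\varepsilon)$ |
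| Theorem 1(2) | any in dimension $k\ge$ Choi rank, constant accuracy | single-copy | Choi infidelity $\varepsilon$, diamond distance $\sqrt\varepsilon$ | $\tilde O(nd/(k\varepsilon))$ |

*Table 1. Here $N(\varepsilon)$ is the cost of the QST algorithm at infidelity $\varepsilon$, and $n$ is its cost at constant infidelity.*

**Related works.** The closest reduction is that of Mele and Bittel [MB25], from diamond-norm QPT to *pure*-state tomography. It applies a random purification channel jointly to all copies, so for Choi rank above one it produces a collective protocol whatever algorithm is lifted.

For Choi rank $r$ and diamond distance $\sqrt\varepsilon$, the optimal coherent cost is $\Theta(dr/\varepsilon)$ when $rd_{\mathsf B}\ge2d_{\mathsf A}$ [MB25, CGOYZ26]. The single-copy cost is $\Theta(d^3/\varepsilon)$ at full rank [BGM26] and $\tilde\Theta(dr^2/\varepsilon)$ in general, by Chen and Oufkir [CO26]. These single-copy upper bounds analyze particular estimators. Section 3.2 borrows two ideas from [CO26]: the TP defect of an estimate serves as an error bar, and inputs are reweighted by matrix multiplicative weights.

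For states, Flammia and O'Donnell [FO24] convert Frobenius-norm estimators into infidelity estimators by treating eigenvalue scales in turn; see also [CHLLS23]. Unbiasedness [PSW25] and relative-error bounds [PSTW26] are known for specific collective measurements. Our random mixing is a matrix version of subtractive dither [Sch64], and its analysis is in the spirit of information dissipation in Gaussian channels [PW16]. The halving scheme of Section 3.1 is familiar from spectral sparsification [KLMMS14].

**Novelty relative to prior lifts.** To our knowledge, Theorem 1 is the first worst-case lift that accepts an arbitrary mixed-state QST algorithm and adds no joint operation. The single-copy rate in worst-case fidelity (Corollary 5) also appears to be new. The single-copy and fully coherent *diamond* rates above are known, with fewer logarithms, and we recover them only as special cases.

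**Organization.** Section 2 fixes notation. Section 3 proves the lifting theorems from one estimation primitive and two lemmas. Appendix A constructs the primitive, and Appendix B proves the lemmas.

## 2 Notation and preliminaries

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Frobenius and spectral norms. A scalar added to a matrix stands for a multiple of the identity. The notation $\pm\Delta\le S$ means $-S\le\Delta\le S$. We write $M^\circ$ for the traceless part of $M$, and $P^\perp=I-P$. An operator $L$ on $\mathsf A$ acts on $\mathsf A\otimes\mathsf B$ as $L\otimes I$, but $\|L\|_2$ is taken on $\mathsf A$. The notation $\tilde O$ hides fixed powers of logarithms of the dimension, inverse accuracy and inverse failure probability.

The fidelity is $\mathrm F(P,Q)=\|P^{1/2}Q^{1/2}\|_1$. The Bures distance

$$\mathrm{d_B}(P,Q)=\min\{\|K-K'\|_2: KK^\dagger=P,\ K'K'^\dagger=Q\}$$

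is a metric on positive semidefinite matrices, and $\mathrm{d_B^2}=2(1-\mathrm F)$ on states.

Let $J_\Phi=d_{\mathsf A}\mathfrak C(\Phi)$, so that $\mathrm{Tr}_{\mathsf B}J_\Phi=I$. A channel of Choi rank $r$ satisfies $d_{\mathsf A}\le rd_{\mathsf B}$. The outputs of $\mathrm{Id}\otimes\Phi$ on pure inputs are the states $LJ_\Phi L^\dagger$ with $\|L\|_2=1$. The *worst-case fidelity* is

$$\mathrm F_{\min}(\Phi,\Psi)=\min_{\|L\|_2=1}\mathrm F(LJ_\Phi L^\dagger,LJ_\Psi L^\dagger).$$

For Hermitian $\Delta$ put $\|\Delta\|_\diamond=\max_{\|L\|_2=1}\|L\Delta L^\dagger\|_1$. This is the diamond norm of the map with Choi matrix $\Delta$ [Wat18, Section 3.3]. Hence $\|\Phi-\Psi\|_\diamond=\|J_\Phi-J_\Psi\|_\diamond$ and

$$\|L_1\Delta L_2^\dagger\|_1\le\|\Delta\|_\diamond\|L_1\|_2\|L_2\|_2.\tag{1}$$

A *QST algorithm in dimension $k$, of accuracy $\gamma_0$ and cost $n$,* takes $n$ copies of an arbitrary state on $\mathbb C^k$. With probability at least $2/3$, it returns a state of fidelity at least $1-\gamma_0$ with its input.

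A *lift* of such an algorithm $\mathcal A$ prepares a fresh input, possibly with a reference system, for each channel use. It processes each output separately by an instrument, and any surviving register is passed to a run of $\mathcal A$. It may also pass states of its own making to $\mathcal A$, and its choices may depend on earlier classical outcomes. Thus all joint measurements and all quantum storage occur inside runs of $\mathcal A$.

## 3 Lifting QST algorithms to worst-case QPT algorithms

**Theorem 1 (Worst-case lifting).** There is an absolute constant $\gamma_0>0$ with the following property. Let $2\le k\le d$, let $\mathcal A$ be a QST algorithm in dimension $k$ of accuracy $\gamma_0$ and cost $n$, and let $\varepsilon,\delta\in(0,1/2)$.

1. *Worst-case fidelity.* If $k=d$, there is a lift of $\mathcal A$ that, for every channel $\Phi$, uses $\tilde O(n/\varepsilon)$ copies of $\mathfrak C(\Phi)$ and returns a channel $\hat\Phi$ with
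$$\mathrm F_{\min}(\Phi,\hat\Phi)\ge1-\varepsilon.$$
2. *Low rank.* For every $k$, there is a lift of $\mathcal A$ that, for every $\Phi$ of Choi rank at most $k$, makes $\tilde O(nd/(k\varepsilon))$ channel uses and returns a channel $\hat\Phi$ with
$$\|\Phi-\hat\Phi\|_\diamond\le\sqrt\varepsilon\quad\text{and}\quad\mathrm F(\mathfrak C(\Phi),\mathfrak C(\hat\Phi))\ge1-\varepsilon.$$

Each conclusion holds with probability at least $1-\delta$. On the same event, the Choi rank of $\hat\Phi$ is at most that of $\Phi$.

There is no assumption on the smallest nonzero Choi eigenvalue. The rate is $1/\varepsilon$ even if the cost of $\mathcal A$ itself grows as $1/\varepsilon^2$, because $\mathcal A$ is run only at constant accuracy.

The black box enters through the following primitive, proved in Appendix A.

**Proposition 2 (Relative estimation).** Let $\mathcal A$ be as in Theorem 1, and assume $d_{\mathsf A}\le kd_{\mathsf B}$. Let $\rho$ be a state on $\mathsf A\otimes\mathsf B$ of rank at most $k$. Suppose that we know $\lambda\in(0,1/k]$ and a matrix $S$ with $S\ge\rho$ and $S\ge\lambda$. Put $X=S^{-1/2}\rho S^{-1/2}$.

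For $\eta,\delta\in(0,1)$, a lift of $\mathcal A$ using $\tilde O(nd/(k^2\lambda\eta^2))$ copies of $\rho$ returns a Hermitian matrix $\hat X=X+N$ with the following property. For each fixed projector $P$ of rank at most $2k$, with probability at least $1-\delta$,

$$\|N\|\le\eta\quad\text{and}\quad\|\mathrm{Tr}_{\mathsf B}[NPN]\|\le\eta^2k/d_{\mathsf A}.\tag{2}$$

We call this primitive polylogarithmically many times. We divide the failure probability among the calls and work on the event that all of them succeed. Throughout, $\lambda_*$ is the power of two in $(1/(2k),1/k]$.

### 3.1 QPT in worst-case fidelity

We first construct the upper bounds $S$ required by Proposition 2. Let $\lambda_j=2^{-j}$ and $S_0=2I$. We maintain

$$\rho+\lambda_j\le S_j\le2(\rho+\lambda_j).\tag{3}$$

Given $S_j$, apply Proposition 2 with $\lambda=\min\{\lambda_j,\lambda_*\}$ and an accuracy $\eta_j\le1/12$. The matrix $\tilde\rho_j=S_j^{1/2}\hat XS_j^{1/2}$ satisfies

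$$\pm(\tilde\rho_j-\rho)\le\eta_jS_j.\tag{4}$$

The right side is at most $\frac13(\rho+\lambda_{j+1})$. Therefore $S_{j+1}=\frac32(\tilde\rho_j+\lambda_{j+1})$ satisfies (3) at the next scale.

Bounds of the form (4) at all scales control the Bures distance after any congruence. The following lemma is proved in Appendix B.1.

**Lemma 3 (From relative error to fidelity).** Let $\rho,\rho'\ge0$ and $\mu=2^{-h}\lambda_*$, where $h\ge0$ is an integer. Suppose that

$$\pm(\rho'-\rho)\le\tfrac12\sqrt{\mu/\lambda}\,(\rho+\lambda)\qquad\text{for }\lambda=\mu,2\mu,4\mu,\dots,\lambda_*.$$

Then every matrix $M$ on $\mathsf A\otimes\mathsf B$ satisfies

$$\mathrm{d_B^2}(M\rho M^\dagger,M\rho'M^\dagger)\le(12h+18)\mu\|M\|_2^2+6(\mu/\lambda_*)\mathrm{Tr}[M\rho M^\dagger].$$

*Proof of Theorem 1(1).* We keep $k$ general until the last paragraph, since part (2) uses the same construction.

Let $\rho=\mathfrak C(\Phi)$. Let $h$ be the least nonnegative integer with $(12h+24)2^{-h}\le\varepsilon$, and put $\mu=2^{-h}\lambda_*$. Run the scheme above for all $\lambda_j\ge\mu$, with

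$$\eta_j=\tfrac1{12}\sqrt{\mu/\min\{\lambda_j,\lambda_*\}}.$$

Each of the $O(\log(k/\varepsilon))$ calls costs $\tilde O(nd/(k^2\mu))=\tilde O(nd/(k\varepsilon))$ copies.

Call a channel *consistent* if its Choi state $\rho'$ satisfies all the constraints (4) in place of $\rho$. The true channel is consistent. By (3), every consistent channel satisfies

$$\pm(\rho'-\rho)\le2\eta_jS_j\le\tfrac13\sqrt{\mu/\lambda_j}\,(\rho+\lambda_j)\qquad(\mu\le\lambda_j\le\lambda_*).$$

Since $\mu k\le2^{-h}$, Lemma 3 gives

$$\tfrac12\mathrm{d_B^2}(M\rho M^\dagger,M\rho'M^\dagger)\le\varepsilon\quad\text{whenever }\|M\|_2^2\le2k\text{ and }\mathrm{Tr}[M\rho M^\dagger]=1.\tag{5}$$

Now let $k=d$, and return a consistent channel of least Choi rank. For $\|L\|_2=1$, the matrix $M=\sqrt{d_{\mathsf A}}\,L\otimes I$ has $\|M\|_2^2=d$ and $M\rho M^\dagger=LJ_\Phi L^\dagger$. So (5) gives $\mathrm F_{\min}\ge1-\varepsilon$. ∎

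### 3.2 Low-rank QPT in diamond distance

When $k\ll d$, (5) no longer covers all inputs. We instead compute an estimate together with an operator that bounds its error on every input. The next lemma is proved in Appendix B.2.

**Lemma 4 (Error certificate).** Let $\rho$ be as in Proposition 2, and suppose that $\mathrm{Tr}_{\mathsf B}\rho$ is known. From $\tilde O(nd/(k\eta^2))$ copies, a lift of $\mathcal A$ returns Hermitian matrices $\hat\rho$ on $\mathsf A\otimes\mathsf B$ and $E$ on $\mathsf A$ such that, with probability at least $1-\delta$,

$$\mathrm{Tr}E\le106\eta\quad\text{and}\quad\|L(\rho-\hat\rho)L^\dagger\|_1\le\mathrm{Tr}[L^\dagger LE]\ \text{ for all }L\text{ on }\mathsf A.$$

In particular, $E\ge0$ on this event.

*Proof of Theorem 1(2).* Put $\theta=\sqrt\varepsilon/4$, $\eta=\theta/(64\cdot106)$ and $T=\lceil32\ln d_{\mathsf A}\rceil+1$. In rounds $t=1,\dots,T$ we construct projectors $\Pi_t$ on $\mathsf A$.

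Let $\sigma_t$ be the state proportional to $\exp(\sum_{s<t}\Pi_s)$. The state $\sigma_t^{1/2}J_\Phi\sigma_t^{1/2}$ costs one channel use, has rank at most $k$, and has marginal $\sigma_t$. Apply Lemma 4 to it, and set

$$\hat J_t=\sigma_t^{-1/2}\hat\rho\,\sigma_t^{-1/2},\qquad\Lambda_t=\sigma_t^{-1/2}E\sigma_t^{-1/2}.$$

Then $\|L(J_\Phi-\hat J_t)L^\dagger\|_1\le\mathrm{Tr}[L^\dagger L\Lambda_t]$ for all $L$, and $\mathrm{Tr}[\sigma_t\Lambda_t]\le\theta/64$. Let $\Pi_t$ be the spectral projector of $\Lambda_t$ for eigenvalues above $\theta$. It follows that $\mathrm{Tr}[\sigma_t\Pi_t]\le1/64$ and

$$\|\Pi_t^\perp(J_\Phi-\hat J_t)\Pi_t^\perp\|_\diamond\le\theta.\tag{6}$$

Also run the construction of Section 3.1. Among the consistent channels that satisfy (6) in place of $\Phi$ for every $t$, return one of least Choi rank. The true channel is a candidate, which gives the rank claim. The total cost is $\tilde O(nd/(k\varepsilon))$.

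For the Choi fidelity, apply (5) with $M$ the projector onto the sum of the supports of the two Choi states. This projector has rank at most $2k$.

For the diamond distance, the Golden–Thompson inequality and $e^{\Pi_t}=I+(e-1)\Pi_t$ give

$$\mathrm{Tr}\exp\Big(\sum_{t\le T}\Pi_t\Big)\le d_{\mathsf A}\Big(1+\frac{e-1}{64}\Big)^T.$$

Hence $\|\sum_t\Pi_t\|\le\ln d_{\mathsf A}+T/32\le T/16$.

Let $\Delta=J_\Phi-J_{\hat\Phi}$, and let $L$ with $\|L\|_2=1$ attain $\|\Delta\|_\diamond$. Averaging over $t$ gives a round with $\|L\Pi_t\|_2\le1/4$. Write

$$\Delta=\Pi_t^\perp\Delta\Pi_t^\perp+\Pi_t\Delta+\Pi_t^\perp\Delta\Pi_t.$$

Use (6) for both channels on the first term, and (1) on the other two. This gives $\|\Delta\|_\diamond\le2\theta+\frac12\|\Delta\|_\diamond$, so $\|\Delta\|_\diamond\le4\theta=\sqrt\varepsilon$. ∎

### 3.3 Single-copy and few-copy QPT

With joint measurements on at most $t$ copies, QST in dimension $k$ at constant trace distance has cost $O(k^2\max\{1,k/\sqrt t\})$ [NZ26, Theorem 1.2]. The case $t=1$ is in [GKKT20]. By the Fuchs–van de Graaf inequalities, the same cost gives accuracy $\gamma_0$.

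**Corollary 5.** The following hold at constant success probability.

1. Adaptive single-copy measurements of $\tilde O(d^3/\varepsilon)$ Choi states give worst-case infidelity $\varepsilon$. For $d_{\mathsf B}\ge2$ and sufficiently small $\varepsilon$, this is optimal up to logarithms among all protocols without quantum memory.
2. Channels of Choi rank at most $r\ge2$ can be learned to diamond distance $\sqrt\varepsilon$ and Choi infidelity $\varepsilon$ from $\tilde O(dr\max\{1,r/\sqrt t\}/\varepsilon)$ uses, with every joint measurement acting on at most $t$ registers of dimension $r$.

*Proof.* The upper bounds are Theorem 1(1) with $t=1$ and Theorem 1(2) with $k=r$. Worst-case infidelity $\varepsilon$ implies diamond distance at most $2\sqrt{2\varepsilon}$. Without quantum memory, this requires $\Omega(d^3/\varepsilon)$ uses [BGM26; CO26, Theorem 1.3]. ∎

For comparison, converting the earlier single-copy guarantees to worst-case infidelity gives $\tilde O(d_{\mathsf A}d^3/\varepsilon)$ from [AST26] and $O(d^3/\varepsilon^2)$ from [BGM26].

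At $t=r^2$, part (2) reaches the coherent rate $\tilde O(dr/\varepsilon)$ with joint measurements on $O(r^2\log r)$ qubits, however large the channel is. This does not bound the total memory, because the lift keeps up to $\lceil d/k\rceil$ runs of $\mathcal A$ open at once. In Theorem 1(1), only one run is open at a time.

### 3.4 The optimal TP regularization

We return to the setting of [AST26], where only classical post-processing is allowed. Given a bipartite state $\hat\rho$, let $R=d_{\mathsf A}\mathrm{Tr}_{\mathsf B}\hat\rho$. Let $\bar R$ be obtained from $R$ by raising all eigenvalues below $1/4$ to $1/4$. Fix a state $\beta$ on $\mathsf B$, and define

$$\mathcal R(\hat\rho)=\bar R^{-1/2}\hat\rho\,\bar R^{-1/2}+\frac{I-R\bar R^{-1}}{d_{\mathsf A}}\otimes\beta.$$

This is the Choi state of a channel, even when $R$ is singular. If $R\ge1/4$, it equals the fidelity projection $R^{-1/2}\hat\rho R^{-1/2}$.

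**Theorem 6 (Optimal stability).**

1. *Stability.* Every Choi state $\rho$ of a channel and every state $\hat\rho$ satisfy
$$1-\mathrm F(\rho,\mathcal R(\hat\rho))\le2\,(1-\mathrm F(\rho,\hat\rho)).$$
Thus QST at infidelity $\varepsilon/2$ lifts to QPT at Choi infidelity $\varepsilon$.
2. *Optimality.* No map from states to Choi states of channels achieves a dimension-independent constant below $2$. The fidelity projection achieves none below $4$.

*Proof.* (1) Choose purifications as in Uhlmann's theorem, with a large enough environment, and view them as matrices with rows indexed by $\mathsf A$. This gives $V$ and $K$ with $VV^\dagger=I$, $KK^\dagger=R$ and $\mathrm F(\rho,\hat\rho)=\mathrm{Re}\,\mathrm{Tr}[KV^\dagger]/d_{\mathsf A}$.

Write $K=R^{1/2}U$ with $UU^\dagger=I$. In an eigenbasis of $R$, let $R^{1/2}|a\rangle=s_a|a\rangle$ and $x_a=\mathrm{Re}\langle a|UV^\dagger|a\rangle\in[-1,1]$. Since $\sum_as_a^2=d_{\mathsf A}$,

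$$2(1-\mathrm F(\rho,\hat\rho))=\frac1{d_{\mathsf A}}\sum_a(1+s_a^2-2s_ax_a).$$

The matrix $\bar R^{-1/2}K/\sqrt{d_{\mathsf A}}$ purifies the first term of $\mathcal R(\hat\rho)$, and adding the second term cannot decrease fidelity. Hence

$$1-\mathrm F(\rho,\mathcal R(\hat\rho))\le\frac1{d_{\mathsf A}}\sum_a\big(1-\min\{2s_a,1\}x_a\big).$$

The first summand minus the second is $s_a^2-\max\{2s_a-1,0\}x_a\ge0$.

(2) Write $m=d_{\mathsf A}\ge2$. Let $\hat\rho$ be the uniform mixture of the basis states $|a,1\rangle$ with $a<m$. Let $\rho_b$ be the uniform mixture of these states and $|m,b\rangle$. Each $\rho_b$ is a Choi state, and $\mathrm F(\rho_b,\hat\rho)=\sqrt{1-1/m}$.

Any Choi state $\sigma$ has a $b$ with $\langle m,b|\sigma|m,b\rangle\le1/(md_{\mathsf B})$. Measuring in the product basis shows that $1-\mathrm F(\rho_b,\sigma)\ge(1-d_{\mathsf B}^{-1/2})/m$. The ratio of the infidelities is at least $(1-d_{\mathsf B}^{-1/2})(1+\sqrt{1-1/m})$, which tends to $2$.

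For the projection, take the identity channel, and let $\hat\rho$ have a single Kraus operator proportional to $\mathrm{diag}(1,\dots,1,-t)$. As $t\downarrow0$, its infidelity tends to $1-\sqrt{1-1/m}$. Its projection has Kraus operator $\mathrm{diag}(1,\dots,1,-1)$ and infidelity $2/m$. The ratio tends to $4$ as $m\to\infty$. ∎

## 4 Conclusion

Constant-accuracy state tomography, together with operations on single copies, suffices for worst-case process tomography at rate $1/\varepsilon$. With classical post-processing alone, the best possible loss in Choi infidelity is a factor $2$.

Theorem 1 is a statement about sample complexity. Its lift is adaptive and uses global random operations on each copy, and its constants and logarithms are not optimized. We give no efficient method for choosing a feasible channel of least rank. Without that choice the last step is a semidefinite program, and the worst-case fidelity and diamond bounds still hold. We leave open whether part (2) holds in worst-case fidelity when $k\ll d$.

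## References

- [AST26] A. Afham, S. Sen, M. Tomamichel. Fast and Sure-ious Quantum Process Tomography. arXiv:2609.39941.
- [AT26] A. Afham, M. Tomamichel. Projections with respect to Bures distance and fidelity: closed-forms and applications. arXiv:2602.14732.
- [BGM26] C. Bravo-Prieto, W. Gong, A. A. Mele. Quantum memory advantage for quantum process tomography. arXiv:2607.13476.
- [CGOYZ26] K. Chen, F. Girardi, A. Oufkir, N. Yu, Z. Zhang. Quantum channel tomography: optimal bounds and a Heisenberg-to-classical phase transition. arXiv:2604.17369.
- [CHLLS23] S. Chen, B. Huang, J. Li, A. Liu, M. Sellke. When does adaptivity help for quantum state learning? FOCS 2023.
- [CO26] K. Chen, A. Oufkir. Near-optimal incoherent tomography of low-rank quantum channels. arXiv:2609.23752.
- [FO24] S. Flammia, R. O'Donnell. Quantum chi-squared tomography and mutual information testing. Quantum 8, 2024.
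- [GKKT20] M. Guţă, J. Kahn, R. Kueng, J. Tropp. Fast state tomography with optimal error bounds. J. Phys. A 53, 2020.
- [KLMMS14] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, A. Sidford. Single pass spectral sparsification in dynamic streams. FOCS 2014.
- [MB25] A. A. Mele, L. Bittel. Optimal learning of quantum channels in diamond distance. arXiv:2512.10214.
- [Mec19] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge, 2019.
- [NZ26] A. Nayak, X. Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514.
- [OV00] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal. 173, 2000.
- [PSTW26] A. Pelecanos, J. Spilecki, E. Tang, J. Wright. The Keyl–Werner algorithm is not optimal for spectrum estimation. arXiv:2607.27117.
- [PSW25] A. Pelecanos, J. Spilecki, J. Wright. The debiased Keyl's algorithm: a new unbiased estimator for full state tomography. Preprint, 2025.
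- [PW16] Y. Polyanskiy, Y. Wu. Dissipation of information in channels with input constraints. IEEE Trans. Inf. Theory 62, 2016.
- [Sch64] L. Schuchman. Dither signals and their effect on quantization noise. IEEE Trans. Commun. Technol. 12, 1964.
- [Tro15] J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. 8, 2015.
- [Ver18] R. Vershynin. *High-Dimensional Probability.* Cambridge, 2018.
- [Wat18] J. Watrous. *The Theory of Quantum Information.* Cambridge, 2018.

## Appendix A. Relative estimation from a constant-accuracy algorithm

The proof of Proposition 2 has three steps.

1. For states with a nearly flat spectrum, we turn the fidelity guarantee into a spectral-norm guarantee (A.1).
2. We remove the bias of the resulting estimator (A.2).
3. We reduce a general state of rank at most $k$ to nearly flat states in dimension $k$ (A.3).

For a traceless Hermitian $k\times k$ matrix $Y$ with $\|Y\|\le1$, let $\omega_Y=(I+Y)/k$. A randomized map on matrices is *covariant* if conjugating its input by a unitary conjugates the law of its output.

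Let $H$ be the centered Gaussian on traceless Hermitian matrices with variance $1/k$ in each Frobenius-orthonormal coordinate. Its law is invariant under unitary conjugation. Standard Gaussian estimates [Ver18] give $\mathbb E\|H\|\le4$, and

$$\Pr[\|H\|>6]\le e^{-2k},\qquad\mathrm{KL}(A+H\,\|\,B+H)=\tfrac k2\|A-B\|_2^2\tag{7}$$

for traceless Hermitian $A,B$. Here $\mathrm{KL}$ is the relative entropy of the laws.

### A.1 A spectral-norm guarantee

**Lemma 7.** If $\gamma_0$ is a small enough absolute constant, then for every integer $T\ge1$ there is a covariant lift of $\mathcal A$ with the following property. From $O(nT)$ copies of $\omega_Y$, it returns a traceless Hermitian $\hat Y$ with $\|\hat Y-Y\|\le1/63$, except with probability $2ke^{-cT}+Te^{-2k}$. Here $c>0$ is absolute.

*Proof.* Let $a,\gamma\in(0,1)$ be constants to be chosen.

*Preparing the black box.* Repeat $\mathcal A$ a constant number of times, and select an output within trace norm $4\sqrt{2\gamma_0}$ of a majority of the outputs, if there is one. For $\gamma_0$ small enough, this gives an estimator with $\mathbb E\|\hat\omega-\omega\|_1\le\gamma$ for every $\omega$. Make it covariant by rotating all copies by one Haar-random unitary and undoing the rotation on the output.

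For traceless Hermitian $W$ with $\|W\|\le7$, run this estimator on $\omega=\omega_{W/8}$. Let $A$ be $\sqrt{k\hat\omega}$ with its eigenvalues capped at $\sqrt2$, and set

$$\hat W=8(A^2-I),\qquad E(W)=\hat W-W.$$

For $\|W\|>7$, set $E(W)=0$. The map $E$ is covariant, and $\|E(W)\|\le16$.

The matrix $B=\sqrt{k\omega}$ has norm at most $\sqrt2$, so capping does not increase the Frobenius distance to $B$. By the Powers–Størmer inequality,

$$\|E(W)\|_1\le8\sqrt k\,\|A^2-B^2\|_2\le16\sqrt2\,k\,\|\sqrt{\hat\omega}-\sqrt\omega\|_2\le23k\|\hat\omega-\omega\|_1^{1/2}.$$

From now on take $W=aY+H$ and $Q=|E(W)|/16$. Then $0\le Q\le I$ and $\mathbb E\,\mathrm{Tr}Q\le\frac32k\sqrt\gamma$.

*The error has no preferred direction.* Fix a unit vector $x$, and let $y$ be a uniformly random unit vector. Let $U_y$ be a unitary that maps $x$ to $y$ and fixes $\mathrm{span}\{x,y\}^\perp$ pointwise. Consider two laws for the pair $(y,Q)$.

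- Under $\mathbb P_0$, $Q$ is generated from $aY+H$, independently of $y$.
- Under $\mathbb P_1$, $Q$ is generated from $aU_yYU_y^\dagger+H$.

The matrix $U_yYU_y^\dagger-Y$ has rank at most $4$ and norm at most $2$. By (7) and data processing, $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le8ka^2$.

Put $f=\frac k2\langle y|Q|y\rangle-\mathrm{Tr}Q$. Let $g$ be a standard complex Gaussian vector, and let $q_i\in[0,1]$ be the eigenvalues of $Q$. For fixed $Q$, Jensen's inequality applied to the length of $g$ gives

$$\mathbb E_y\,e^{k\langle y|Q|y\rangle/2}\le\mathbb E_g\,e^{\langle g|Q|g\rangle/2}=\prod_i(1-q_i/2)^{-1}\le e^{\mathrm{Tr}Q}.$$

Thus $\mathbb E_0e^f\le1$, and the Donsker–Varadhan inequality gives $\mathbb E_1f\le8ka^2$.

By covariance, $(\langle y|Q|y\rangle,\mathrm{Tr}Q)$ has the same law under $\mathbb P_1$ as $(\langle x|Q|x\rangle,\mathrm{Tr}Q)$ has under $\mathbb P_0$. Therefore $\mathbb E_0\langle x|Q|x\rangle\le3\sqrt\gamma+16a^2$. Since $x$ was arbitrary and $\pm E(W)\le16Q$,

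$$\|\mathbb E\,E(W)\|/a\le48\sqrt\gamma/a+256a.\tag{8}$$

Choose $a$, and then $\gamma$, so that the right side is at most $1/252$. This fixes $\gamma_0$.

*The estimator.* Draw $H$. If $\|H\|\le6$, we can prepare copies of

$$\omega_{W/8}=\tfrac a8\,\omega_Y+(1-\tfrac a8)\,\omega_{H/(8-a)},$$

because the second state is known. We then compute $(\hat W-H)/a=Y+E(W)/a$. If $\|H\|>6$, use $0$ instead. Average $T$ independent results and return the traceless part. This procedure is covariant.

Except with probability $Te^{-2k}$, the results coincide with independent copies of $Y+E(W)/a$. By (8) and the matrix Bernstein inequality [Tro15], the average of those copies is within $1/126$ of $Y$, except with probability $2ke^{-cT}$. Taking the traceless part at most doubles the error. ∎

### A.2 Removing the bias

Let $\mathrm W_2$ be the quadratic Wasserstein distance for the Frobenius norm. Haar measure on $\mathrm U(k)$ satisfies the log-Sobolev inequality $\mathrm{Ent}(f^2)\le\frac{12}k\mathbb E|\nabla f|^2$ [Mec19, Theorem 5.16]. By the Otto–Villani theorem [OV00], every law $\nu$ on $\mathrm U(k)$ therefore satisfies $\mathrm W_2^2(\nu,\mathrm{Haar})\le\frac{12}k\mathrm{KL}(\nu\|\mathrm{Haar})$.

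We use the following consequence. Let $\nu$ be a law on Hermitian matrices of norm at most $1$, and let $\bar\nu$ be its average over unitary conjugations. Then

$$\mathrm W_2^2(\nu,\bar\nu)\le\frac{48}k\,\mathrm{KL}(\nu\|\bar\nu).\tag{9}$$

To see this, first suppose that $\nu$ is supported on one orbit $\{U\Lambda U^\dagger\}$ and has a density with respect to $\bar\nu$. Pulling the density back to $\mathrm U(k)$ preserves the relative entropy, and $U\mapsto U\Lambda U^\dagger$ is $2$-Lipschitz. This gives (9). In general, $\nu$ and $\bar\nu$ induce the same law on spectra, so we condition on the spectrum and use the chain rule.

**Lemma 8 (Debiasing).** Let $\zeta\in(0,1/k]$. A lift of $\mathcal A$ using $n\,\mathrm{polylog}(1/\zeta)$ copies of $\omega_Y$ returns a matrix $\hat Y$ with the following property. It can be coupled to a random Hermitian matrix $N_0$ such that

$$\Pr[\hat Y\ne Y+N_0]\le\zeta,\qquad\|N_0\|\le1\text{ always},\qquad\|\mathbb EN_0\|\le\zeta.$$

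*Proof.* Let $C$ be a large absolute constant.

*Small dimension.* If $k\le C\ln(1/\zeta)$, measure each copy with the uniform POVM. For outcome $v$, the matrix $k(k+1)|v\rangle\langle v|-(k+1)I$ has mean $Y$ and norm at most $k^2$. An average of $\mathrm{polylog}(1/\zeta)$ such matrices is within $1$ of $Y$, except with probability $\zeta/(k^2+1)$. Let $N_0$ be the error when its norm is at most $1$, and $0$ otherwise. This proves the lemma in this case.

*The iteration.* Now let $k>C\ln(1/\zeta)$. Start from $Z_0=0$, and write $\Delta_j=Y-Z_j$. In round $j$, draw a fresh copy $H_j$ of $H$ and put

$$B_j=10H_j-Z_j,\qquad W_j=Y+B_j=\Delta_j+10H_j.$$

The matrix $B_j$ is known. Abort if $\|B_j\|>62$, which cannot happen when $\|\Delta_j\|\le1$ and $\|H_j\|\le6$. Otherwise prepare copies of

$$\omega_{W_j/63}=\tfrac1{63}\omega_Y+\tfrac{62}{63}\omega_{B_j/62}.$$

Apply Lemma 7 and multiply its output by $63$ to obtain $\hat W_j$. On success, $\|\hat W_j-W_j\|\le1$. Set $Z_{j+1}=\hat W_j-B_j$, so that

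$$\Delta_{j+1}=W_j-\hat W_j.$$

The law of $\hat W_j$ depends on the past only through $W_j$.

*An idealized chain.* Define a Markov chain on traceless Hermitian matrices of norm at most $1$, started at $Y$. From $\Delta$, draw $W=\Delta+10H$. If $\|W\|\le63$, draw $\hat W$ as above, and move to $W-\hat W$ if this has norm at most $1$. In every other case, move to $0$.

This chain is covariant. It can be coupled to agree with $(\Delta_j)$ until some $\|H_j\|$ exceeds $6$ or Lemma 7 fails. Over $O(\log(1/\zeta))$ rounds, with $T=O(\log(1/\zeta))$ in Lemma 7, that has probability at most $\zeta$.

*Convergence to a symmetric law.* Let $\nu_j$ be the law of the chain at time $j$, and let $w_j=\mathrm W_2(\nu_j,\bar\nu_j)$. By covariance, one step of the chain maps $\bar\nu_j$ to $\bar\nu_{j+1}$. Take an optimal coupling of $\nu_j$ and $\bar\nu_j$. Joint convexity of relative entropy, (7) and data processing give

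$$\mathrm{KL}(\nu_{j+1}\|\bar\nu_{j+1})\le\frac k{200}\,w_j^2.$$

By (9), $w_{j+1}\le w_j/2$. Since $w_0\le2\sqrt k$, we have $w_j\le\zeta$ after $j=O(\log(1/\zeta))$ rounds.

The mean of $\bar\nu_j$ is traceless and unitarily invariant, so it is zero. Hence the mean of $\nu_j$ has norm at most $\zeta$. Return $Z_j$, and let $-N_0$ be the state of the idealized chain. ∎

### A.3 Proof of Proposition 2

Put $\zeta=(\eta\delta/(2d))^C$ and $b=C'\ln(1/\zeta)$ for large absolute constants $C,C'$. In this proof, $\lesssim$ hides fixed powers of $b$. Note that $0\le X\le I$ and $\mathrm{rank}X\le k$.

*Gaussian compressions.* Let $G$ be a $k\times d$ matrix of independent standard complex Gaussians. Wick's formula gives

$$\mathbb E\,G^\dagger GXG^\dagger G=k^2X+k\,\mathrm{Tr}[X]I,\qquad\mathbb E\,\mathrm{Tr}[GXG^\dagger]\,G^\dagger G=kX+k^2\mathrm{Tr}[X]I.$$

Hence

$$\mathbb E\,G^\dagger(GXG^\dagger)^\circ G=(k^2-1)X.\tag{10}$$

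A $p\times p'$ standard Gaussian matrix has squared norm $O(p+p'+\ln(1/\zeta))$, except with probability $\zeta$ [Ver18]. Thus, except with probability $4\zeta$,

$$\|G\|^2\le bd,\quad\|GXG^\dagger\|\le bk,\quad\|GP\|^2\le bk,\quad\|\mathrm{Tr}_{\mathsf B}[G^\dagger G]\|\le bkd_{\mathsf B}.\tag{11}$$

For the last bound, $\mathrm{Tr}_{\mathsf B}[G^\dagger G]$ is the Gram matrix of a $kd_{\mathsf B}\times d_{\mathsf A}$ Gaussian matrix, and $d_{\mathsf A}\le kd_{\mathsf B}$.

*One batch.* Let $m=\lceil d/k\rceil$, and draw $G_1,\dots,G_m$ independently. Except with probability $\zeta$, we have $\sum_jG_j^\dagger G_j\le bd$; abort otherwise. Put

$$q=\frac{\lambda k^2}{2d},\qquad K_j=\sqrt{\frac q{bk^2}}\,G_jS^{-1/2},\qquad M_j=\frac{G_jXG_j^\dagger}{bk},\qquad t_j=\frac{\mathrm{Tr}M_j}k.$$

Then $\sum_jK_j^\dagger K_j\le I$, $mq\le1$ and $K_j\rho K_j^\dagger=qM_j/k$.

A *step* begins with a fair coin toss. On heads, apply the instrument $\{K_j\}$ to a fresh copy of $\rho$, and label the output by the outcome $j$. On tails, output $I/k$ with label $j$, with probability $q$ for each $j$. In the remaining cases, output nothing. The unnormalized state carrying label $j$ is

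$$\frac q{2k}(M_j+I)=\frac{q(1+t_j)}2\,\omega_{Y_j},\qquad Y_j=\frac{M_j^\circ}{1+t_j}.$$

Under (11), $0\le M_j\le I$, so $\|Y_j\|\le1$.

Send the registers with label $j$ to the $j$th of $m$ independent instances of Lemma 8, and call its output $\hat Y_j$. Each label has probability at least $q/2$. By a Chernoff bound, $\tilde O(n/q)$ steps supply all instances, except with probability $m\zeta$.

Next perform a Poisson number of further steps, with mean $2/q$, and let $u_j$ count the occurrences of label $j$. Given the $G_j$, these counts are independent Poisson variables with means $1+t_j$, and they are independent of the $\hat Y_j$. Abort if the batch exceeds its budget of $\tilde O(n/q)$ steps; this has probability $O(m\zeta)$. The batch returns the $m$ matrices

$$\xi_j=\frac{bk}{k^2-1}\,u_j\,G_j^\dagger\hat Y_jG_j.$$

Let $\hat X$ be the average of $s$ such matrices, taken from $s/m$ independent batches.

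*Analysis.* Define $\xi_j'$ by replacing $\hat Y_j$ with the matrix $Y_j+N_0$ of Lemma 8, and by setting $\xi_j'=0$ if (11) fails or $u_j>b$. We define these variables whether or not a batch aborts, drawing $u_j$ and $N_0$ from their laws given $G_j$. They are independent and identically distributed, and they all agree with the $\xi_j$ except with probability $O(s\zeta)$.

Given a $G_j$ satisfying (11), the mean of $u_j(Y_j+N_0)$ is within $2\zeta$ of $M_j^\circ$. By (10), and by Cauchy–Schwarz on the discarded events,

$$\|\mathbb E\xi'-X\|\le\mathrm{poly}(d,b)\sqrt\zeta.\tag{12}$$

Since $\|Y_j+N_0\|\le2$, (11) gives $\xi'^2\lesssim(d/k^2)G^\dagger G$ and $\xi'P\xi'\lesssim G^\dagger G/k$. Together with (11) and $\mathbb E\,G^\dagger G=kI$, we obtain

$$\|\xi'\|\lesssim d/k,\qquad\|\mathbb E\xi'^2\|\lesssim d/k,\qquad\|\mathrm{Tr}_{\mathsf B}[\xi'P\xi']\|\lesssim d_{\mathsf B}.$$

Let $\Gamma(\xi)$ be the block row with blocks $(I\otimes\langle i|)\xi P$, for $i=1,\dots,d_{\mathsf B}$. The map $\Gamma$ is linear, and $\Gamma(\xi)\Gamma(\xi)^\dagger=\mathrm{Tr}_{\mathsf B}[\xi P\xi]$ for Hermitian $\xi$.

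Apply the Hermitian and rectangular matrix Bernstein inequalities [Tro15] to $N'=\frac1s\sum_j\xi_j'-\mathbb E\xi'$ and to $\Gamma(N')$. Except with probability $2\zeta$,

$$\|N'\|\lesssim\sqrt{\frac d{ks}}+\frac d{ks},\qquad\|\Gamma(N')\|\lesssim\sqrt{\frac{d_{\mathsf B}}s}.$$

For a suitable $s=\tilde O(d/(k\eta^2))$, these are at most $\eta/2$ and $\frac\eta2\sqrt{k/d_{\mathsf A}}$. For $C$ large, the bias (12) contributes at most the other half of each bound, and the total failure probability is at most $\delta$. This proves (2).

There are $\tilde O(\eta^{-2})$ batches, each using $\tilde O(n/q)=\tilde O(nd/(k^2\lambda))$ copies. ∎

## Appendix B. Additional proofs

### B.1 Proof of Lemma 3

Let $\Delta=\rho'-\rho$ and $\rho_s=\rho+s\Delta+\mu$ for $s\in[0,1]$, so that $\rho_s\ge\mu$. Put $\mu_j=2^j\mu$ for $0\le j\le h$. The hypothesis implies $\rho+\mu_j\le2(\rho_s+\mu_j)$, and hence

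$$\pm\Delta\le\sqrt{\mu/\mu_j}\,(\rho_s+\mu_j).\tag{13}$$

Fix $s$. Let $P_j$ be the spectral projector of $\rho_s$ for $[\mu_j,2\mu_j)$ when $j<h$, and for $[\lambda_*,\infty)$ when $j=h$. Set

$$Q_j=\sum_{i<j}P_i+\tfrac12P_j,\qquad\Gamma_j=Q_j\Delta P_j\rho_s^{-1/2},\qquad\Gamma=\sum_j\Gamma_j.$$

Then $\Delta=\Gamma\rho_s^{1/2}+\rho_s^{1/2}\Gamma^\dagger$. Since the $P_j$ are orthogonal, $\Gamma\Gamma^\dagger=\sum_j\Gamma_j\Gamma_j^\dagger$.

By (13), $\Delta=\sqrt{\mu/\mu_j}\,(\rho_s+\mu_j)^{1/2}C_j(\rho_s+\mu_j)^{1/2}$ with $\|C_j\|\le1$. Also $\|(\rho_s+\mu_j)^{1/2}P_j\rho_s^{-1/2}\|^2\le2$. Therefore

$$\Gamma_j\Gamma_j^\dagger\le2(\mu/\mu_j)\,Q_j(\rho_s+\mu_j)Q_j.$$

For $j<h$ this is at most $6\mu$. For $j=h$, use $\rho_s\le\frac32(\rho+\lambda_*)$. Summing gives

$$\Gamma\Gamma^\dagger\le(6h+5)\mu+3(\mu/\lambda_*)\rho.\tag{14}$$

For small $t$, the matrix $K=\rho_s^{1/2}+t\Gamma$ is invertible, and $KK^\dagger=\rho_{s+t}+t^2\Gamma\Gamma^\dagger$. Thus

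$$K'=K\big(I-t^2K^{-1}\Gamma\Gamma^\dagger(K^{-1})^\dagger\big)^{1/2}$$

satisfies $K'K'^\dagger=\rho_{s+t}$ and $K'=K+O(t^2)$, uniformly in $s$. It follows that

$$\mathrm{d_B}(M\rho_sM^\dagger,M\rho_{s+t}M^\dagger)\le t\|M\Gamma\|_2+O(t^2).$$

Summing over finer and finer partitions of $[0,1]$ bounds the distance between $s=0$ and $s=1$ by $\sup_s\|M\Gamma\|_2$.

Removing the shift $\mu$ costs at most $\sqrt\mu\|M\|_2$ at each end, as one sees by comparing the factors $M[\rho^{1/2},\sqrt\mu I]$ and $M[\rho^{1/2},0]$. The squared distance in the lemma is therefore at most $8\mu\|M\|_2^2+2\sup_s\|M\Gamma\|_2^2$. Now apply (14). ∎

### B.2 Proof of Lemma 4

*The estimate.* Run the scheme (3) with $\eta_j=1/12$ down to the scale $\lambda_*$, at cost $\tilde O(nd/k)$. By (3), the resulting matrix has at most $k$ eigenvalues above $2\lambda_*$. Let $P_0$ be their spectral projector. Raise all other eigenvalues to $2\lambda_*$, and call the result $S$. Then

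$$\rho\le S\le2\rho+3\lambda_*,\qquad S\ge2\lambda_*.$$

Apply Proposition 2 with this $S$, with $\lambda=\lambda_*$ and with accuracy $\eta$, to obtain an estimate $X_1$ of $X=S^{-1/2}\rho S^{-1/2}$. By Weyl's inequality, $X_1$ has at most $k$ eigenvalues above $\eta$. Let $P$ project onto the sum of their eigenspaces and the range of $P_0$.

Then $P$ has rank at most $2k$ and commutes with $S$. Moreover, $SP^\perp=2\lambda_*P^\perp$ and $0\le P^\perp XP^\perp\le2\eta$. Since $X$ has rank at most $k$,

$$\mathrm{Tr}[P^\perp\rho P^\perp]\le4\eta,\qquad\mathrm{Tr}[SP]\le8.\tag{15}$$

Apply Proposition 2 again, on fresh copies, to obtain $X_2=X+N$ satisfying (2) for this $P$. Define

$$\hat\rho=S^{1/2}(X_2-P^\perp X_2P^\perp)S^{1/2}.$$

Its error is

$$\rho-\hat\rho=P^\perp\rho P^\perp-\Xi,\qquad\Xi=S^{1/2}(PNP+P^\perp NP+PNP^\perp)S^{1/2}.\tag{16}$$

*The noise term.* For $L$ on $\mathsf A$, put $u=\mathrm{Tr}[LSPL^\dagger]$ and $v=2\|L\|_2^2/d_{\mathsf A}$. By (2) and $2\lambda_*P\le SP$,

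$$\|LS^{1/2}P^\perp NP\|_2\le\sqrt{2\lambda_*}\,\big(\|LNP\|_2+\eta\|LP\|_2\big)\le\eta(\sqrt v+\sqrt u).$$

Hölder's inequality now gives

$$\|L\Xi L^\dagger\|_1\le\eta u+2\eta\sqrt u(\sqrt v+\sqrt u)\le\eta(4u+v).\tag{17}$$

*The certificate.* The term $P^\perp\rho P^\perp$ in (16) is positive semidefinite, so its trace norm after the congruence equals its trace. Hence

$$\|L(\rho-\hat\rho)L^\dagger\|_1\le\mathrm{Tr}[L(\rho-\hat\rho)L^\dagger]+2\|L\Xi L^\dagger\|_1\le\mathrm{Tr}[L^\dagger LE],$$

where

$$E=\mathrm{Tr}_{\mathsf B}\rho-\mathrm{Tr}_{\mathsf B}\hat\rho+\eta\big(8\,\mathrm{Tr}_{\mathsf B}[SP]+4I/d_{\mathsf A}\big).$$

Every term of $E$ is known. Taking $L=I$ in (17) gives $\|\Xi\|_1\le34\eta$. With (15) and (16), we conclude that $\mathrm{Tr}E\le4\eta+34\eta+68\eta=106\eta$. ∎
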